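# DOMAINS OF STRONGLY PSEUDOMONOTONE, QUASIMONOTONE EQUILIBRIUM PROBLEMS AND A SHARP EXPONENT FOR HÖLDER SELECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Danh, Duoc and Grace proved Hölder dependence of efficient solutions on the constraints for set-valued objective maps that are upper Hölder continuous in the second argument, Hölder strongly pseudomonotone, and quasimonotone in their sense. We ask which sets carry such a map. If the hypotheses hold with stability exponent θ, then the set has a linear order whose minimum is a θ²-Hölder function of the nonempty compact subset over which it is taken. For every θ ∈ ]0,1[ the exponent θ² is optimal, already in ℝ³. This gives a sharp quantitative form of the van Mill–Wattel orderability theorem for metric spaces. It also follows that a bounded subset of a finite-dimensional space carries such a map exactly when it is bi-Hölder equivalent to a subset of the line.

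2020 *Mathematics Subject Classification.* 49K40, 90C31, 54C65, 54F05.

*Key words and phrases.* Equilibrium problem, Hölder continuity, quasimonotonicity, weak selection, monotone metric space.

## 1. Introduction.

Let Ω be a subset of a normed space, C a pointed convex cone in a normed space 𝕐, and $F:\Omega\times\Omega\rightrightarrows\mathbb Y$. For $K\subseteq\Omega$, consider the set-valued equilibrium problem

**(SEP):** Find $\bar x\in K$ such that $F(\bar x,y)\cap C\ne\emptyset$ for all $y\in K$.

Anh, Danh, Duoc and Grace [2, Theorems 3.3 and 3.4] studied how its solutions, called efficient solutions, depend on K. Following Anh and Khanh [3], they assume upper Hölder continuity of order α, Hölder strong pseudomonotonicity of order γ, and a quasimonotonicity condition. The solution is then Hölder continuous in K with exponent θ = α/γ. No geometric condition on the constraint sets appears in these theorems, and solvability is assumed separately. This suggests the question studied here.

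*Which sets carry a map satisfying these hypotheses, and which exponent can still be attained on such a set if the problem must be solvable on every nonempty compact subset?*

The quasimonotonicity of [2] says that (SEP) is solvable on every set with one or two points. This connects the question with the theory of weak selections, that is, continuous choices of a point from each pair. Eilenberg [6] and Michael [11] showed that a connected space with a weak selection has a linear order with closed rays. Van Mill and Wattel [12] proved this for compact Hausdorff spaces, and Gutev [7] for second countable ones. It fails for general spaces by Hrušák and Martínez-Ruiz [10]. These results are topological and give no modulus of continuity for the order. Orders with a Lipschitz estimate define the monotone metric spaces studied by Nekvinda and Zindulka [13], but there the order is assumed to exist.

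Our main result, Theorem 3.3, turns a weak selection with modulus ω on any metric space into a linear order with modulus $20\,\omega(2\omega(\cdot))$. Thus the exponent θ becomes θ². Theorem 3.8 shows that, for 0 < θ < 1, this loss cannot be reduced, for two separate reasons:

- On a compact subset of ℝ³, the full loss occurs in passing from pairs to triples, for every rule of choice.
- On a compact subset of $c_0$, all nonempty compact subsets admit a θ-Hölder selection, yet no order has an exponent above θ².

Some loss is unavoidable in the plane as well. To our knowledge, neither the upper estimate nor its sharpness has appeared in the literature.

Section 2 restates the hypotheses as a property of a binary relation. Section 3 treats connected constraints, proves the main theorem, and constructs the examples. Section 4 gives applications to selections and to finite-dimensional domains, and Section 5 concludes.

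## 2. Preliminaries.

Throughout, $\mathbb Y\neq\{0\}$, $\mathbb B_{\mathbb Y}$ is its closed unit ball, and F has nonempty values. We write H for the Hausdorff distance and $\mathrm{Sol}(K)$ for the solution set of (SEP). The set Ω plays the role of $K(\Lambda)$ in [2] and need not be convex.

**Definition 2.1.** (see [2, 3]) We call F *admissible* on Ω if there are ℓ, α, η, γ > 0 such that, for all $x,y,z\in\Omega$,

(A1) $F(x,y)\subseteq F(x,z)+\ell\|y-z\|^\alpha\mathbb B_{\mathbb Y}-C$;

(A2) $F(x,y)\cap C\neq\emptyset$ implies $F(y,x)+\eta\|x-y\|^\gamma\mathbb B_{\mathbb Y}\subseteq -C$;

(A3) $F(x,y)\cap C=\emptyset$ implies $F(y,x)\cap C\ne\emptyset$.

Its *exponent* is θ = α/γ and its *constant* is $L=(\ell/\eta)^{1/\gamma}$.

These are the assumptions on F in [2, Theorem 3.3]. Condition (A3) is called quasimonotonicity there. It differs from the condition $f(x,y)>0\Rightarrow f(y,x)\le0$, which often bears the same name.

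A *modulus* is a continuous nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with ω(0) = 0. A *selection* for a family of nonempty sets is a map σ with $\sigma(K)\in K$. It has modulus ω if $d(\sigma(K),\sigma(K'))\le\omega(H(K,K'))$ for all K, K′ in the family.

**Definition 2.2.** A relation → on a metric space (Ω, d) is an *ω-tournament* if any $x,y\in\Omega$, equal or not, satisfy $x\to y$ or $y\to x$, and
$$z\to x\to y\quad\Longrightarrow\quad d(z,x)\le\omega(d(z,y)).\tag{1}$$
A transitive ω-tournament is an *ω-order*. A *first point* of K is a point $x\in K$ with $x\to y$ for all $y\in K$.

Taking y = z in (1) shows that → is antisymmetric. Hence first points are unique, and an ω-order is a linear order. We put
$$S(x)=\{y:x\to y\},\qquad P(x)=\{z:z\to x\}.$$

**Lemma 2.3.** *Let → be an ω-tournament.*

(a) *Every distance t in Ω satisfies t ≤ ω(t), and*
$$z\to x\to y\quad\Longrightarrow\quad\max\{d(z,x),d(x,y)\}\le2\omega(d(z,y)).\tag{2}$$

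(b) *The sets S(x), P(x) are closed, and $H(S(x),S(y))\le2\omega(d(x,y))$.*

(c) *If x, x′ are first points of K, K′ and $H(K,K')<\infty$, then $d(x,x')\le\omega(H(K,K'))$.*

(d) *If → is transitive, every nonempty compact set has a first point.*

*Conversely, a selection σ with modulus ω for the sets with one or two points defines an ω-tournament by $x\to y\iff\sigma(\{x,y\})=x$.*

*Proof.* (a) Apply (1) to $z\to y\to y$ for the first assertion. The triangle inequality then gives (2).

(b) If $y_n\in S(x)$ converge to $y\notin S(x)$, then $y\to x\to y_n$. So (2) gives y = x, a contradiction. The same argument applies to P(x). If $w\in S(x)\setminus S(y)$, then $x\to w\to y$, so w is within $2\omega(d(x,y))$ of $y\in S(y)$.

(c) We may assume $x\to x'$. For each $y\in K'$, (1) gives $d(x,x')\le\omega(d(x,y))$. Take the infimum over y.

(d) For compact K, the closed sets $K\cap P(y)$, $y\in K$, have the finite intersection property.

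The converse follows from $H(\{z,x\},\{x,y\})\le d(z,y)$. □

**Lemma 2.4.** *Let $\omega(t)=Lt^\theta$. If F is admissible with exponent θ and constant L, then*
$$x\to y\iff F(x,y)\cap C\ne\emptyset\tag{3}$$
*defines an ω-tournament, whose first points are the solutions of* (SEP)*. Every ω-tournament on Ω arises in this way from a real-valued admissible map with exponent θ and constant L, where $C=\mathbb R_+$.*

*Proof.* By (A3), any two points are comparable. Let $z\to x\to y$ with z ≠ x. By (A2), C has interior points. Since C is pointed, 0 is not one of them, so there is a functional $e^*$ of norm one that is nonnegative on C.

Take $v\in F(x,y)\cap C$. By (A1), $v=w+b-c$ with $w\in F(x,z)$, $\|b\|\le\ell\|y-z\|^\alpha$ and $c\in C$. By (A2), $e^*(w)\le-\eta\|z-x\|^\gamma$. Therefore
$$0\le e^*(v)\le-\eta\|z-x\|^\gamma+\ell\|z-y\|^\alpha,$$
which is (1).

Conversely, put $f(x,y)=-\operatorname{dist}(y,S(x))$. This function is 1-Lipschitz in y. Since S(x) is closed, $f(x,y)\ge0$ exactly when $x\to y$. If $z\to x$, then (1) gives $f(x,z)\le-(\|z-x\|/L)^{1/\theta}$. Thus (A1)–(A3) hold with ℓ = α = 1, γ = 1/θ and $\eta=L^{-1/\theta}$. □

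## 3. Order structure of admissible problems.

### 3.1. Connected constraint sets.

We first show that on connected constraint sets an admissible problem is a scalar minimization problem. The connectedness argument is the classical one of [6, 11].

**Theorem 3.1.** *Assume that*

(i) *Ω is separable;*

(ii) *F is admissible on Ω with exponent θ.*

*Then there is a θ-Hölder function $g:\Omega\to\mathbb R$ such that, for every connected $K\subseteq\Omega$, g is injective on K and $\mathrm{Sol}(K)=\operatorname{argmin}_Kg$. Under* (ii) *alone, every convex subset of Ω lies on a line.*

*Proof.* Use the relation (3). Let a ≠ b belong to a connected set K, with $a\to b$. We claim that $S(b)\subseteq S(a)$. Otherwise there is c such that $b\to c$ holds and $a\to c$ fails. The set $S(a)\cap P(c)$ then contains neither a nor c, so
$$S(a)\cap P(c)=\Omega\setminus(P(a)\cup S(c)).$$
This set is closed and open, contains b, and omits a. This contradicts connectedness.

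Let $(w_i)$ be dense in Ω and set
$$g(x)=\sum_{i\ge1}2^{-i}\min\{1,\operatorname{dist}(w_i,S(x))\}.$$
By Lemma 2.3(b), g is θ-Hölder. For a, b as above, S(b) is a closed subset of S(a) that omits a, so $g(a)<g(b)$. Hence, on K, $x\to y$ is equivalent to $g(x)\le g(y)$.

Finally, a convex set that does not lie on a line contains the boundary of a triangle. Applying the first part to this boundary gives a continuous injection of a circle into ℝ, which is impossible. □

**Remark 3.2.** Thus the convex constraint sets covered by [2, Theorems 3.3 and 3.4] have dimension at most one. This statement does not concern the other results of [2] or the relaxed monotonicity condition of [4].

For convex constraints one can avoid (A3), since the proof of (1) does not use it. Assume (A1), (A2), and solvability on every closed segment of a convex set Ω. Let $x_i\in\mathrm{Sol}(K_i)$ with $K_i$ convex, and let $z\in\mathrm{Sol}([x_1,x_2])$. Convexity gives $\operatorname{dist}(z,K_i)\le H(K_1,K_2)$, and (1) gives $\|z-x_i\|\le L\operatorname{dist}(z,K_i)^\theta$. Hence $\|x_1-x_2\|\le2LH(K_1,K_2)^\theta$ in any dimension.

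### 3.2. Arbitrary constraint sets.

On a disconnected set, the relation (3) may have cycles, and then (SEP) has no solution on some triple. We now construct an order from such a relation.

**Theorem 3.3.** *If a metric space has an ω-tournament, then it has an ω′-order, where*
$$\omega'(t)=20\,\omega(2\omega(t)).$$

*Proof.* Put φ = 2ω. We construct a linear order ≼ such that
$$z\preceq x\preceq y\quad\Longrightarrow\quad d(z,x)\le10\,\varphi(\varphi(d(z,y))).\tag{4}$$
It suffices to treat finite spaces. Indeed, in the compact space $\{0,1\}^{\Omega\times\Omega}$, the order axioms and (4) are closed conditions, each involving at most three points. So let Ω be finite.

*Step 1: the construction.* We sort recursively. A *cell* (W; a, b) consists of a set $W\subseteq\Omega$ and two markers $a,b\in\Omega\setminus W$ with $a\to w\to b$ for all $w\in W$. Either marker may be absent. We start with W = Ω and no markers, and stop when $|W|\le1$.

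For $|W|\ge2$, put
$$r_a=\max_{w\in W}d(a,w),\qquad W_a=\{w\in W:d(a,w)<r_a/4\}.$$
Define $r_b$ and $W_b$ in the same way. An absent marker contributes the empty set. We consider two cases.

*Case 1: $W\ne W_a\cup W_b$.* Choose a *pivot* $p\in W\setminus(W_a\cup W_b)$, and put
$$W^-=(W\cap P(p))\setminus\{p\},\qquad W^+=(W\cap S(p))\setminus\{p\}.$$
Declare $W^-\prec p\prec W^+$, and sort the cells $(W^-;a,p)$ and $(W^+;p,b)$.

*Case 2: $W=W_a\cup W_b$.* Neither $W_a$ nor $W_b$ equals W. Hence both are nonempty and both markers are present. Suppose that $r_a\ge r_b$; the other case is symmetric. A point of W farthest from a lies in $W_b$. For $x\in W_a$ and $y\in W_b$, the triangle inequality therefore gives $r_a<r_a/4+d(x,y)+r_b/2$. Consequently,
$$d(x,y)>r_a/4\ge\tfrac18\operatorname{diam}W.\tag{5}$$
In particular, $W_a$ and $W_b$ are disjoint. Declare $W_a\prec W_b$, and sort $(W_a;a,b)$ and $(W_b;a,b)$.

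The recursion ends with a linear order in which the set of every cell is an interval.

*Step 2: an estimate near a pivot.* Let p be a pivot and let z belong to its set $W^-$. We claim that
$$z\preceq x\preceq p\quad\Longrightarrow\quad d(x,p)\le9\rho,\qquad\text{where }\rho=\varphi(d(z,p)).\tag{6}$$
By (2), every w with $z\to w\to p$ is within ρ of both z and p. In particular, we may assume $z\prec x\prec p$.

Let (V; a, b) be the last cell containing both z and x. Then $V\subseteq W^-$. Its right marker b is either p or a later pivot taken from $W^-$. In both cases $z\to b\to p$, so
$$d(z,b)\le\rho,\qquad d(b,p)\le\rho.$$

If V is split by a pivot q, then $z\preceq q$ gives $z\to q$, and $q\in W^-$ gives $q\to p$. Thus $d(q,p)\le\rho$ and $d(q,b)\le2\rho$. Since $q\notin V_b$,
$$d(x,b)\le r_b\le4d(q,b)\le8\rho.$$
If V is split as in Case 2, then $x\in V_b$ and $z\notin V_b$, so $d(x,b)<d(z,b)\le\rho$. In both cases $d(x,p)\le d(x,b)+d(b,p)\le9\rho$, which proves (6).

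Both (2) and the construction are symmetric under reversal of the arrows. Hence $p\preceq x\preceq y$ with $y\in W^+$ implies $d(x,p)\le9\varphi(d(p,y))$.

*Step 3: proof of* (4). Let $z\preceq x\preceq y$ with $t=d(z,y)>0$. The last cell containing z and y also contains x. If it is split as in Case 2, then (5) gives $d(z,x)\le8t$.

Otherwise its pivot satisfies $z\to p\to y$, so $d(z,p)$ and $d(p,y)$ are at most φ(t). Step 2 gives $d(x,p)\le9\varphi(\varphi(t))$, and hence
$$d(z,x)\le\varphi(t)+9\varphi(\varphi(t)).$$
By Lemma 2.3(a), $t\le\varphi(t)\le\varphi(\varphi(t))$. Thus (4) holds in both cases. □

**Corollary 3.4.** *Assume that Ω carries an admissible map with exponent θ and constant L. Then it carries a real-valued admissible map with exponent θ² whose problem has a unique solution x(K) on every nonempty compact $K\subseteq\Omega$. These solutions satisfy*
$$\|x(K)-x(K')\|\le10(2L)^{1+\theta}H(K,K')^{\theta^2}.$$

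*Proof.* Combine Lemma 2.4, Theorem 3.3, and Lemma 2.3(c), (d). □

**Remark 3.5.** The new map need not have the same solutions as the original one. Splitting at a pivot is Hoare's Quicksort [8], which Ailon, Charikar and Newman [1] applied to tournaments. The additional device here is to keep the pivot away from both markers, and to cut along the gap (5) when this is impossible. It bounds d(x,b) by a fixed multiple of d(q,b), and so avoids a third application of the modulus.

### 3.3. Sharpness of the exponent.

We use two constructions. The first is a closed curve that winds twice around a circle. The same mechanism underlies Davis's observation [5] that the dyadic solenoid has symmetric span zero.

**Lemma 3.6.** *Let r, ρ, D > 0 satisfy 2ρ ≤ D and 81r ≤ D. There is a finite set $Z\subset\mathbb R^3$ of diameter at most 4D, with a reflexive, complete, antisymmetric relation →, such that:*

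(a) *If $z\to x\to y$ and $t=\|z-y\|>0$, then either t ≥ ρ, or t ≥ r and $\|z-x\|\le5t+2\rho$.*

(b) *For every selection σ for the three-point subsets of Z, there are T, T′ with $H(T,T')\le22r$ and $\|\sigma(T)-\sigma(T')\|\ge D/2$.*

*Proof.* Put $s=\rho/D\le1/2$ and
$$\Gamma(u)=D\big((1+s\cos u)\cos2u,\ (1+s\cos u)\sin2u,\ s\sin u\big),\qquad u\in\mathbb R/2\pi\mathbb Z.$$
If u and v are at angular distance $\tau\in[0,\pi]$, then
$$D^{-2}\|\Gamma(u)-\Gamma(v)\|^2=4(1+s\cos u)(1+s\cos v)\sin^2\tau+4s^2\sin^2(\tau/2).$$
Therefore
$$\max\{D\sin\tau,\,2\rho\sin(\tau/2)\}\le\|\Gamma(u)-\Gamma(v)\|\le3D\sin\tau+2\rho\sin(\tau/2).\tag{7}$$
Choose an odd multiple n of 3 with $D/r\le n\le4D/r$. Let Z consist of the points $z_j=\Gamma(2\pi j/n)$. Declare $\Gamma(u)\to\Gamma(v)$ when $v-u\in[0,\pi[$ modulo 2π. This relation is complete on Z because n is odd.

(a) Let z, x, y have parameters u, u + a, u + a + b, with $a,b\in[0,\pi[$. The angular distance τ of z and y is either a + b or 2π − a − b. Thus a ≤ τ or π − a ≤ τ, and so $\sin a\le\tau$.

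If τ > π/2, then (7) gives t ≥ ρ. Otherwise,
$$t\ge2D\tau/\pi\ge4D/n\ge r,\qquad\|z-x\|\le3D\tau+2\rho\le5t+2\rho.$$

(b) Put $T_j=\{z_j,z_{j+n/3},z_{j+2n/3}\}$. By (7), $\|z_i-z_{i+1}\|\le7\pi D/n\le22r$, so $H(T_j,T_{j+1})\le22r$. Distinct points of $T_j$ are at least $\sqrt3D/2$ apart.

Since $T_{n/3}=T_0$, the selected point cannot advance from $z_i$ to $z_{i+1}$ at each of the first n/3 steps. At a step where it does not, it moves by at least $\sqrt3D/2-22r\ge D/2$. □

The second construction is a triod, that is, a union of three arcs meeting only at a common endpoint. Plane trees that have small span but admit no fine chain cover were found by Repovš, Skopenkov and Ščepin [14]. Such triods are central to Hoehn's solution of Lelek's problem [9]. We need a version with explicit dimensions and a selection for all finite sets.

**Lemma 3.7.** *For each integer n ≥ 4 there is a triod $\Upsilon\subset\mathbb R^2$ of diameter at most 3n², made of edges of the unit grid, such that:*

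(a) *There is a selection σ for its nonempty finite subsets with $\|\sigma(K)-\sigma(K')\|\le18$ whenever $H(K,K')<1$.*

(b) *Every continuous function $g:\Upsilon\to\mathbb R$ has a fibre of diameter greater than n/4.*

*Proof.* Put
$$(h_k,h_k')=\begin{cases}(2k-2,\ 2k+1),&k\text{ odd},\\(2k+1,\ 2k+2),&k\text{ even}.\end{cases}$$
For 1 ≤ k ≤ n, let $U_k$ be the horizontal segment from $v_k=(kn,h_k)$ to $p_k=((k+n+2)n,h_k)$. For 1 ≤ k ≤ n − 2, let $R_k$ be the path that goes from $p_k$ up to height $h_k'$, then left to abscissa (k + 2)n, then up to $v_{k+2}$. Let $R_0$ be the vertical segment from $o=(2n,0)\in U_1$ to $v_2$.

The horizontal pieces have distinct heights, and the vertical pieces have distinct abscissas. Each vertical piece passes beyond the ends of the horizontal pieces at intermediate heights. The union Υ is therefore a triod with centre o and legs
$$J_0=[o,v_1],\qquad J_1=[o,p_1]\cup R_1\cup U_3\cup\cdots,\qquad J_2=R_0\cup U_2\cup R_2\cup U_4\cup\cdots.$$
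Its diameter is at most $2n^2+3n+1\le3n^2$. Every $U_k$ crosses the abscissa ξ = (n + 1)n.

(a) Let $G=\{(b,c)\in J_1\times J_2:\|b-c\|>5\}$. We describe a path in the rectangle $J_1\times J_2$ that avoids G, by moving two points with equal abscissas.

Both points start at o. The second climbs $R_0$, and then both move right to abscissa ξ on $U_1$ and $U_2$. For k = 1, …, n − 2 in turn, the point on $U_k$ travels through $p_k$ and $R_k$ to abscissa ξ on $U_{k+2}$, while the other follows it along $U_{k+1}$. Finally, both move right until one reaches $p_{n-1}$, the end of its leg. Their heights never differ by more than 5.

This path joins the corner (o, o) to one of the two sides not containing that corner. It therefore meets every path from $\{o\}\times J_2$ to $J_1\times\{o\}$. Since G is relatively open, no component of G meets both of these sides.

Define σ(K) as follows, measuring positions along the legs.

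- If K meets $J_0$, take its point on $J_0$ farthest from o.
- Otherwise let b and c be its points nearest to o on $J_1$ and $J_2$. If only one of them exists, take it.
- If both exist, take b when (b, c) lies in a component of G meeting $\{o\}\times J_2$. Take c in all other cases.

Let $H(K,K')<1$. Grid edges at distance less than 1 share a vertex. Hence each point of either set is within arc length 2 of the other set. We consider three cases.

*Case 1: K ∪ K′ has a point on $J_0$ at arc length greater than 2 from o.* Then both sets meet $J_0$, and the selected points are within 2 of each other.

*Case 2: Case 1 fails, and K ∪ K′ has a point within arc length 2 of o.* Each set then has a point within arc length 4 of o. We claim that $\|\sigma(K)-o\|\le9$. This is clear unless the third rule applies.

If b is within arc length 4 of o and $\|c-o\|>9$, then sliding b to o keeps the pair in G, so b is selected. If c is within arc length 4 of o and $\|b-o\|>9$, the pair is joined in G to $J_1\times\{o\}$, so c is selected. In the remaining situations both b and c are within 9 of o. The claim also holds for K′, which gives the bound 18.

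*Case 3: neither case holds.* Then K and K′ miss $J_0$ and meet the same legs. On each such leg, their points nearest to o are within arc length 2 of each other. If the same leg is selected, we are done. Otherwise the segment from (b, c) to (b′, c′) in the rectangle is not contained in G. The selected points are then within 2 + 5 + 2 of each other.

(b) Suppose that all fibres have diameter at most δ = n/4. We use the following observation.

(∗) If x lies on a straight segment $[u,w]\subseteq\Upsilon$ at distance greater than δ from both ends, then g(x) is strictly between g(u) and g(w).

Indeed, otherwise g would take the value g(u) on [x, w], or the value g(w) on [u, x].

Let Φ be the fibre through $(\xi,0)\in U_1$. Its points have abscissas within δ of ξ. We show by induction that Φ meets every $U_k$. This is a contradiction, since $h_n>\delta$.

Let 0 ≤ k ≤ n − 2, and assume that Φ meets $U_1,\dots,U_{k+1}$. Choose $x\in\Phi\cap U_{k+1}$, and let $w\in U_{k+2}$ have abscissa (k + n + 2)n. Consider the arc that starts at a point of $\Phi\cap U_k$ (at o if k = 0), passes through $R_k$, and ends at w.

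The abscissas on this arc lie in $[(k+2)n,(k+n+2)n]$. So the arc stays at distance at least n from $v_{k+1}$ and $p_{k+1}$, and g omits the values $g(v_{k+1})$ and $g(p_{k+1})$ on it. The initial value is g(x) or g(o), which is strictly between these two values by (∗). Hence all values on the arc belong to $g(U_{k+1})$.

Choose $v',w'\in U_{k+1}$ with $g(v')=g(v_{k+2})$ and $g(w')=g(w)$. The abscissa of v′ is at most $n^2+\delta$, and that of w′ is at least $n^2+2n-\delta$. Thus x lies between v′ and w′, at distance at least n − 2δ > δ from each. By (∗), g(x) is between $g(v_{k+2})$ and g(w). Therefore Φ meets $U_{k+2}$. □

**Theorem 3.8.** *Let 0 < θ < 1. There are countable compact sets $\Omega_1\subset\mathbb R^3$, $\Omega_2\subset c_0$ and $\Omega_3\subset\mathbb R^2$, each carrying an admissible map with exponent θ, such that:*

(a) *No selection for the three-point subsets of $\Omega_1$ is ϑ-Hölder with ϑ > θ².*

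(b) *The nonempty compact subsets of $\Omega_2$ have a θ-Hölder selection, but $\Omega_2$ has no $Mt^\vartheta$-order with M > 0 and ϑ > θ².*

(c) *The nonempty compact subsets of $\Omega_3$ have a θ-Hölder selection, but $\Omega_3$ has no $Mt^\vartheta$-order with M > 0 and ϑ > (θ + θ²)/2.*

*Proof.* For a large integer m, put $r=m^{-1/(1-\theta)}$, $\rho=r^\theta=mr$ and $D=\rho^\theta=r^{\theta^2}$. We first construct finite blocks of diameter at most 4D ≤ 1, and then join them.

◇ *Blocks for* (a). Take Z from Lemma 3.6. Its relation is a $7t^\theta$-tournament, because $4D\le4t^\theta$ for t ≥ ρ and $5t+2\rho\le7t^\theta$ for r ≤ t ≤ 1. By Lemma 2.3(c), its sets with one or two points have a selection with modulus $7t^\theta$. Every selection for triples moves by at least $r^{\theta^2}/2$ between two triples at distance at most 22r.

◇ *Blocks for* (c). Let $n=\lfloor(D/\rho)^{1/2}\rfloor$. Scale Υ by ρ, divide each grid edge into m edges of length r, and let Z be the set of vertices. Distinct nonempty subsets of Z are at Hausdorff distance t ≥ r. The selection of Lemma 3.7 moves by at most 18ρ if t < ρ, and by at most $3n^2\rho\le3D$ otherwise. It therefore has modulus $18t^\theta$.

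Suppose that Z has an ω′-order. Assign to each vertex its rank, and extend affinely along the edges to a function g on ρΥ. A point with g(x) = v lies on an edge whose endpoints have ranks $i\le\lfloor v\rfloor\le j$. By (1), x is within $r+\omega'(r)\le2\omega'(r)$ of the vertex of rank ⌊v⌋. So the fibres of g have diameter at most 4ω′(r), and Lemma 3.7(b) gives
$$\omega'(r)\ge n\rho/16.\tag{8}$$
For the present n, this yields $\omega'(r)\ge r^{(\theta+\theta^2)/2}/32$.

◇ *Blocks for* (b). Use the same construction with $n=\lfloor D/\rho\rfloor$ and the metric $\min\{\|x-y\|,n\rho\}$. This finite metric space embeds isometrically in $c_0$. Its diameter is at most D, and distances below nρ are unchanged. Hence the selection again has modulus $18t^\theta$. Inequality (8) is trivial if $\omega'(r)\ge n\rho$, and otherwise its proof is unchanged. It now gives $\omega'(r)\ge r^{\theta^2}/32$.

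◇ *Joining the blocks.* In each of the three cases, choose blocks $Z_i$, i ≥ 1, with parameters $r_i\to0$ and diameters at most $4^{-i-1}$. Translate $Z_i$ so that it contains a point of norm $4^{-i}$, and put $\Omega=\{0\}\cup\bigcup_iZ_i$. This set is compact and has diameter less than 1. The block $Z_i$ is at distance at least $\frac7{16}4^{-i}$ from 0 and from all later blocks.

Given K, take the first block $Z_i$ that it meets and apply the selection of that block to $K\cap Z_i$. Put $\sigma(\{0\})=0$. In case (a) we do this for sets with one or two points, and in the other cases for all nonempty compact sets.

Let $t=H(K,K')>0$, and let $Z_i$ be the first block meeting $K\cup K'$. If $t\ge\frac7{16}4^{-i}$, then
$$\|\sigma(K)-\sigma(K')\|\le\tfrac52\,4^{-i}\le6t\le6t^\theta.$$
Otherwise both sets meet $Z_i$, and $H(K\cap Z_i,K'\cap Z_i)\le t$. Thus σ has modulus $18t^\theta$. By Lemmas 2.3 and 2.4, Ω carries an admissible map with exponent θ.

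The negative assertions follow by restricting a selection or an order to $Z_i$ and letting $i\to\infty$. □

**Remark 3.9.** The obstructions do not depend on (A1)–(A3). Let F be any map for which (SEP) has exactly one solution on each nonempty set with at most three points. Then (3) is complete and antisymmetric and has no 3-cycle, so it is a linear order. If the solution map has modulus ω, this is an ω-order by Lemma 2.3. Hence no such problem on $\Omega_1$ or $\Omega_2$ has a Hölder exponent above θ².

## 4. Applications.

### 4.1. Selections in metric spaces.

The first application is a quantitative form of the theorem of van Mill and Wattel [12]. It requires neither compactness nor separability of the space.

**Corollary 4.1.** *Let 0 < θ ≤ 1. Assume that the subsets of a metric space with one or two points have a selection with modulus $Lt^\theta$. Then its nonempty compact subsets have a selection with modulus $40L^{1+\theta}t^{\theta^2}$.*

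*For θ < 1, the exponent θ² is optimal. For θ = 1, the quadratic growth in L is optimal. Both lower bounds already hold for three-point subsets of compact sets in ℝ³.*

*Proof.* The selection is given by Theorem 3.3 and Lemma 2.3. For θ < 1, apply Theorem 3.8(a). For θ = 1, apply Lemma 3.6 with r = 1, ρ = k and D = k², where k ≥ 9. Pairs then have a 7k-Lipschitz selection, whereas every selection for triples has Lipschitz constant at least k²/44. □

A metric space is *monotone* [13] if it has a linear order and a constant c with $d(z,x)\le c\,d(z,y)$ whenever $z\prec x\prec y$. The case θ = 1 of Theorem 3.3, together with Lemmas 2.3 and 2.4, gives the following.

**Corollary 4.2.** *A subset of a normed space carries an admissible map with α = γ if and only if it is a monotone metric space.*

### 4.2. Finite-dimensional domains.

If the exponents are not prescribed, the bounded finite-dimensional domains have a simple description.

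**Corollary 4.3.** *For a bounded subset Ω of an m-dimensional normed space, the following are equivalent.*

(i) *Ω carries an admissible map, for some 𝕐 and C.*

(ii) *There are $g:\Omega\to\mathbb R$ and $c_1,c_2,p,q>0$ such that*
$$c_1\|x-y\|^p\le|g(x)-g(y)|\le c_2\|x-y\|^q\quad\text{for all }x,y\in\Omega.$$

*Proof.* Under (ii), the map $F(x,y)=\{g(y)-g(x)\}$ is admissible for $C=\mathbb R_+$.

Assume (i). We may suppose that $R=\operatorname{diam}\Omega>0$. By Lemma 2.4 and Theorem 3.3, Ω has an $Mt^q$-order ≼ with q = θ². Let $S(x)=\{y:x\preceq y\}$. Choose finite $2^{-k}R$-nets $E_k\subseteq\Omega$ with $|E_k|\le c_3\,2^{km}$, and put
$$g(x)=\sum_{k\ge1}\frac{2^{-k}}{|E_k|}\sum_{w\in E_k}\operatorname{dist}(w,S(x)).$$
The upper estimate follows from Lemma 2.3(b).

Let $a\prec b$. Since $S(b)\subseteq S(a)$, each term is at least as large at b as at a. By (1),
$$\delta:=\operatorname{dist}(a,S(b))\ge(\|a-b\|/M)^{1/q}.$$
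Choose k with $\delta/8<2^{-k}R\le\delta/4$, and then $w\in E_k$ with $\|w-a\|\le\delta/4$. We have $\operatorname{dist}(w,S(b))-\operatorname{dist}(w,S(a))\ge\delta/2$. Hence
$$g(b)-g(a)\ge\frac{\delta}{2c_3}\Big(\frac{\delta}{8R}\Big)^{m+1}.$$
This is the lower estimate with p = (m + 2)/q. □

## 5. Conclusion.

The hypotheses (A1)–(A3) force their domain to be linearly ordered, with a Hölder estimate. If they hold with exponent θ, the same domain carries a problem with exponent θ² that is solvable on every nonempty compact subset. For 0 < θ < 1, no larger exponent can be guaranteed, even in ℝ³.

We have not determined the best exponent for subsets of the plane. Corollary 3.4 and Theorem 3.8(c) place it between θ² and (θ + θ²)/2.
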